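# On the Benefit of Imprecision in Robust Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis in a robust bandit describes the environment only in part, and leaves the rest to an adversary. We ask whether a hypothesis that says less is harder or easier to learn. In the linear model of Kosoy and Pathak [1], whose worst-case regret is $\tilde\Theta(\sqrt T)$, it is much easier. Suppose that the hypothesis allows the expected reward of an optimal arm to range over an interval of length at least $W$. We give a polynomial-time learner with regret $O(d^2W^{-1}\log^4(dT))$, where $d$ is the dimension of the arms. No gap or low-noise assumption is needed, and a lower bound matches this up to logarithmic factors. The cause is the curvature of the outcome set, which makes the adversary pay for noise with reward. For $p$-uniformly convex outcome sets, we show that the optimal exponent of $T$ is $(p-2)/(2p-2)$.

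## 1 Introduction

An agent that shares its environment with other agents cannot expect to have a complete model of it. Robust bandits [2, 3] address this by letting a hypothesis assign a set of outcome distributions to each arm. An adversary chooses from that set, and the learner competes with the reward it could guarantee if it knew the hypothesis.

Kosoy and Pathak [1] found a tractable case. The arms and the outcomes form Euclidean balls, and a hypothesis places affine constraints on the expected outcome. Their learner has regret $\tilde O(\sqrt T)$, and they show that this rate is optimal by embedding stochastic linear bandits in the model. However, the hypotheses in that embedding determine the expected reward of every arm exactly. So the lower bound says nothing about hypotheses that leave the reward partly open, which are the reason for having the model.

Such hypotheses give the adversary more ways to mislead the learner, but they also lower the benchmark. To hold the learner down to the benchmark, the adversary must place the expected outcome on the boundary of the ball, and the only distribution with such a mean is a point mass. An adversary that hides information in noise therefore gives away reward. The question is whether a learner can collect enough of this reward to pay for its exploration.

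**Our results.** We show that it can. We measure imprecision by the *width* $W$ of the interval of expected rewards allowed at an optimal arm. Once $T\ge d^2/W^2$, the minimax regret is $d^2/W$ up to logarithmic factors (Theorems 1 and 3), and a polynomial-time learner attains it. Thus width plays the role that the gap plays in classical bandits, although the arms form a continuum. In the class of [1], the only hypotheses of width zero are stochastic linear bandits (Remark 2). We also determine how the rate deteriorates as the outcome set becomes flatter (Theorem 4).

## 2 Setting

We use the model of [1], after translation and scaling. Norms are Euclidean unless marked otherwise. The arm set $X$ is the unit ball of $\mathbb R^d$. The outcome set $D$ is the unit ball of $\mathbb R^{d_D}$, except in Theorem 4. The reward is $r(x,y)=a^Tx+b^Ty$, with known $a,b$ satisfying $\|a\|+\|b\|\le1$.

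A hypothesis is a system of affine constraints such that
$$K(x):=\{y\in D: Cy=C'x+c\}$$
is nonempty for every arm. In round $t$ the learner plays $x_t$. The adversary, knowing the history and $x_t$, chooses a distribution on $D$ with mean in $K(x_t)$. The learner observes a sample $y_t$ from it. We write
$$v(x):=\min_{y\in K(x)}r(x,y),\qquad V^\star:=\max_{x\in X}v(x),\qquad R_T:=TV^\star-\mathbb E\sum_{t=1}^Tr(x_t,y_t).$$

Let $N:=\ker C$, let $P$ be the orthogonal projector onto $N$, and let $f(x)\in N^\perp$ be the minimum-norm solution of the constraints. Then $K(x)=(f(x)+N)\cap D$. The map $f$ is affine and sends $X$ into the unit ball, so its linear part has norm at most one.

The hypothesis is *$S$-transversal*, for $S\in(0,1]$, if $\operatorname{dist}(y,D)\ge S\operatorname{dist}(y,K(x))$ for all $x\in X$ and $y\in f(x)+N$. This is assumed throughout [1]. We assume it only where stated. Claims about running time assume, as in [1], that the data and observations are rational and of polynomial bit length.

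### 2.1 The width of a hypothesis

Fix $W\in(0,1]$. A hypothesis has *width at least $W$* if some arm $x^\star$ with $v(x^\star)=V^\star$ satisfies
$$\max_{y\in K(x^\star)}r(x^\star,y)-\min_{y\in K(x^\star)}r(x^\star,y)\ge W .$$
Our main result is the following.

**Theorem 1 (efficient polylogarithmic regret).** *There is a randomized learner that, given $W$ and $T$, runs in time polynomial in $T$ and the input length, and satisfies*
$$R_T=O\!\left(\frac{d^2}{W}\log^4(2dT)\right)$$
*for every hypothesis of width at least $W$ and every adversary. The hidden constant is absolute.*

**Remark 2.** The set $K(x)$ is a ball in $f(x)+N$ of radius $s(x):=\sqrt{1-\|f(x)\|^2}$. Hence
$$v(x)=r(x,f(x))-\|Pb\|\,s(x),\tag{1}$$
and the interval of expected rewards at $x$ has length $2\|Pb\|s(x)$.

If $Pb=0$, the expected reward is a fixed affine function of the arm, as in a stochastic linear bandit. Otherwise, take a unit vector $n\in N$ and apply transversality to $f(x)+tn$ as $t\downarrow s(x)$. This gives $s(x)\ge S$, so the width is positive. Thus the learner of Theorem 1, run with $W=1/\lceil\log_2 2T\rceil$, has regret $O(d^2\log^5(2dT))$ for all large $T$ on every hypothesis of [1] with $Pb\ne0$.

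The dependence on $d$ and $W$ cannot be improved, and at least one logarithm is needed.

**Theorem 3 (lower bound).** *Let $d\ge2$, $W\le1/320$ and $T\ge d^2/W^2$. There is an instance with $d_D=2$ in which every learner has*
$$R_T=\Omega\!\left(\frac{d^2}{W}\Big(1+\log\frac{TW^2}{d^2}\Big)\right)$$
*for some $\frac12$-transversal hypothesis of width at least $W$ and some adversary.*

To isolate the role of curvature, let $D$ be any convex body inside the unit ball. For $\mu\in(0,1]$ and $p\ge2$, call $D$ *$(\mu,p)$-curved* if, whenever $u$ minimizes a linear function $\zeta^Ty$ over $D$,
$$\zeta^T(y-u)\ge\mu\|\zeta\|\,\|y-u\|^p\qquad\text{for all }y\in D.$$
This is the consequence of $p$-uniform convexity that we need. The unit ball is $(\frac12,2)$-curved.

**Theorem 4 (curvature and the rate).** *Let $D$ be $(\mu,p)$-curved, and put $q:=1+d+d_D$ and $\gamma:=\frac{p-2}{2p-2}$. On $S$-transversal hypotheses of width at least $W$, a deterministic learner achieves*
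$$R_T=O\!\left(\frac{q^2\log^3(2T/S)}{\mu WS^2}\,T^\gamma\right).$$
*For an $\ell_p$ disc, regret $\Omega(T^\gamma)$ is unavoidable with $d=1$ and constant $S,W$. For a square, regret $\Omega(\sqrt T)$ is unavoidable.*

## 3 Related work

**Robust bandits.** Kosoy [2] introduced the framework and proved $\tilde O(\sqrt T)$ regret for linear classes. Appel and Kosoy [3] improved the dependence on dimension, and [1] gave an efficient learner for balls. Kosoy [2] also obtains polylogarithmic regret when the class has a positive gap. That condition is an analogue of the gap in linear bandits [4], which vanishes when the arms form a ball. We require no separation between hypotheses or between arms.

**Curvature.** In online learning with full information, curvature of the *learner's* decision set gives fast rates [5]. Tsuchiya and Ito [6] obtain such rates by cancelling a variance term against a curvature term, and they reach the same exponent $\gamma$. We use that cancellation too, with the curvature on the *adversary's* side. The difference matters under bandit feedback, since linear bandits have regret of order $\sqrt T$ even when the arms form a ball.

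**Small noise.** Variance-aware learners [7] have small regret when the total noise is small. Lumbreras and Tomamichel [8] obtain regret $O(d^4\log^3T)$ on the sphere by assuming that the noise vanishes near the optimal arm. Our adversary may use any amount of noise on any arm, and its expected rewards need not be linear in the arm.

**Techniques.** The warmup counts eliminations by a volume argument, as in [9] and [1]. The main learner uses mirror descent with a log-determinant barrier, following [10, 11], and the usual unbiased estimator from adversarial linear bandits. It chooses between base learners by upper confidence bounds, as in [12]. Like [1], it relies on Bienstock's algorithm [13] for quadratic programs.

## 4 Warmup: A learner for curved outcome sets

We begin with the learner of Theorem 4, ignoring computation. Put $w(x,y):=(1,x,y)\in\mathbb R^q$. We read a vector $z=(z_0,z_X,z_D)$ as the claim that $z^Tw(x_t,y_t)$ always has conditional mean zero. If the claim is true, the learner can guarantee
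$$V(z):=\max_{x\in X}\min_{y\in D}\big[r(x,y)+z^Tw(x,y)\big].$$
Let $x$ attain this maximum, and let $u$ minimize $(b+z_D)^Ty$ over $D$. If $\|b+z_D\|\ge W/2$, curvature gives
$$z^Tw(x,y)\ \ge\ V(z)-r(x,y)+\frac{\mu W}{2}\|y-u\|^p\qquad(y\in D).\tag{2}$$
So a shortfall in reward is evidence against the claim, and so is noise. The learner acts on the most optimistic surviving claim until its shortfall reaches a fixed budget.

**Algorithm 1.** Input: a radius $R$ and a budget $B$. Set $\Lambda\leftarrow R^{-2}I$ and repeat the following block.

1. Choose $z$ maximizing $V(z)$ subject to $\|b+z_D\|\ge W/2$ and $z^T\Lambda z\le2$. If there is none, play arbitrarily until the end.
2. Play an arm $x$ attaining $V(z)$ until the sum of $V(z)-r(x,y_t)$ over the block reaches $B$.
3. Let $\bar w$ be the sum of $w(x,y_t)$ over the block. Set $\Lambda\leftarrow\Lambda+\bar w\bar w^T/(z^T\bar w)^2$.

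*Proof sketch of the upper bound in Theorem 4.* Each block multiplies $\det\Lambda$ by at least $3/2$, so there are $\tilde O(q)$ blocks. For a true claim $z^\star$, the sum $z^{\star T}\bar w$ is a martingale, and its fluctuations are controlled by the last term of (2). It is therefore much smaller than $z^T\bar w$, and $z^\star$ survives. By optimism, each block costs about $B$. When $p=2$, a budget polylogarithmic in $T$ suffices. The full proof is in Appendix A. ∎

## 5 A $d^2/W$ learner

The warmup bound grows with $d_D$ and $1/S$, because that learner searches over constraints. To reach the optimal bound, we search only over an arm and one Lagrange multiplier. Let $D$ be the unit ball again. For $\rho>0$, define
$$L_\rho(x,u):=r(x,u)+\frac\rho2(\|u\|^2-1).$$
Its minimum over $u\in f(x)+N$ is attained at $f(x)-Pb/\rho$ and equals
$$v_\rho(x):=r(x,f(x))-\frac{\|Pb\|^2}{2\rho}-\frac\rho2s(x)^2.\tag{3}$$
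By (1), $v_{\rho^\star}(x^\star)=V^\star$ for $\rho^\star:=\|Pb\|/s(x^\star)$. The numbers $\|Pb\|$ and $s(x^\star)$ are at most one and their product is at least $W/2$. Hence
$$W/2\le\rho^\star\le2/W .$$
This is the only use of the width in this section.

The gradient of $L_\rho(x,\cdot)$ at the minimizer is $z:=(I-P)b+\rho f(x)$. It lies in $N^\perp$ and has norm at most $1+\rho$. For all $u\in\mathbb R^{d_D}$ and $y\in D$, we have
$$L_\rho(x,u)\ge v_\rho(x)+z^T(u-f(x)),\tag{4}$$
$$r(x,y)\ge L_\rho(x,y)=L_\rho(x,u)+(b+\rho u)^T(y-u)+\frac\rho2\|y-u\|^2.\tag{5}$$
Think of $u$ as a prediction of the outcome. By (4), its score $L_\rho(x,u)$ is optimistic on average, provided that its component in $N^\perp$ is unbiased. The last term of (5) is the adversary's payment for making the prediction wrong.

**Scales.** We cover $[W/2,2/W]$ by intervals $[\rho_0,2\rho_0]$, where the *scale* $\rho_0$ ranges over the numbers $2^j$ with $|j|\le\lceil\log_2(2/W)\rceil$. Put $m:=d+2$. Each scale has its own parameters:
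$$\kappa:=\frac{(1+2\rho_0)^2}{\rho_0},\qquad h:=\frac1{\lceil3\kappa T\rceil},\qquad\sigma:=\frac{h^2}{49m^3},\qquad\ell:=\Big\lceil\log_2\frac2\sigma\Big\rceil,$$
$$\beta:=16m\ell,\qquad n_0:=1000\beta^2,\qquad U:=16\kappa\ell,\qquad B:=n_0U,\qquad\eta:=\frac\beta B=\frac1{1000\beta U}.$$
Note that $\kappa\ge8$, and that the sum of $\kappa$ over all scales is $O(1/W)$.

**Runs.** The learner plays in *runs*. Each run has a scale and a target $\tau\in[-1,1]$. A *point* is a pair
$$\omega=(x,\lambda)\in\Omega:=X\times\{1,1+h,\dots,2\},$$
which represents the arm $x$ and the multiplier $\rho=\lambda\rho_0$. Its feature vector is $\psi(\omega):=(1,x,1/\lambda)\in\mathbb R^m$. For a symmetric matrix $A$, write $A[\omega]:=\lambda\,\psi(\omega)^TA\psi(\omega)$. The *moment matrix* of a distribution $\pi$ on points is $\mathbb E_\pi[\lambda\psi\psi^T]$.

A run maintains a matrix $M$, a matrix $A\succ0$, and a counter $n$. These define predictions, scores, and two sets of plausible points:
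$$u(\omega):=M\psi(\omega),\qquad F(\omega):=L_\rho(x,u(\omega)),$$
$$E_i:=\{\omega\in\Omega:\ A[\omega]\le i\beta,\ \ n|F(\omega)-\tau|\le iB\}\qquad(i=1,2).$$
The feature $1/\lambda$ is included so that $(b+\rho u(\omega))/\lambda$ is linear in $\psi(\omega)$.

A *design* is a finitely supported distribution $\pi$ on $E_2$ whose moment matrix $H$ is invertible and satisfies
$$G(\omega)\le\mathbb E_\pi G+\frac1T\quad\text{for all }\omega\in E_1,\qquad\text{where }G(\omega):=H^{-1}[\omega]-A[\omega]+\eta(F(\omega)-\tau).\tag{6}$$
This is the approximate optimality condition for a mirror descent step.

**Lemma 5.** *There is a polynomial-time routine that either returns a design or gives up. It returns a design whenever $E_1$ supports a distribution with moment matrix at least $\sigma I$.*

**Algorithm 2 (one run).** Set $M\leftarrow0$, $A\leftarrow I$, $n\leftarrow n_0$, and repeat the following steps.

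1. Compute a design $\pi$ with moment matrix $H$. If the routine gives up, the run *fails*.
2. If $H^{-1}\not\preceq2A$, the round is *idle*. Play any arm and set $A\leftarrow H^{-1}$.
3. Otherwise the round is *active*. Draw $\omega'=(x',\lambda')$ from $\pi$, play $x'$, and observe $y$. Put
$$e:=y-u(\omega'),\qquad k:=\lambda'H^{-1}\psi(\omega'),\qquad g:=(0,\dots,0,b^Te)+\rho_0M^Te,\qquad Y:=\tfrac12(gk^T+kg^T),$$
and set
$$A\leftarrow H^{-1}-\eta Y,\qquad M\leftarrow M+\frac{ek^T}{n+1},\qquad n\leftarrow n+1 .$$
4. Let the *deficit* be the sum of $\tau-r(x_t,y_t)$ over the run. The run *succeeds* if the deficit is at most $0$, and *fails* if it is at least $B$.

A failed run at the right scale shows that its target was too high.

**Lemma 6.** *Every run lasts at least one round. If $\rho^\star\in[\rho_0,2\rho_0]$ and $\tau\ge V^\star$, then with probability at least $1-T^{-2}$, failure after $t$ rounds implies $\tau-B/(8t)\ge V^\star$.*

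**Algorithm 3 (the learner).** Keep one target per scale, initially $1$. Repeatedly start a run at a scale with the largest target. If it fails after $t$ rounds, lower that target by $B/(8t)$. If all targets fall below $-1$, play arbitrarily until the end.

*Proof sketch of Theorem 1.* By Lemma 6, the largest target stays at or above $V^\star$, so successful runs have no regret. A failed run has regret $O(B)$. If its regret is positive, the distance from its target to $V^\star$ shrinks by a constant factor. Each scale therefore costs $O(B\log T)$. The full proofs are in Appendix B. ∎

## 6 Lower bounds

Both lower bounds use planar outcomes whose first coordinate has a mean determined by the hypothesis. The adversary keeps the outcome on the lower boundary of $D$ and adds as much noise as it can afford. Near the flattest point of an $\ell_p$ disc, noise of size $\nu$ causes regret of order $\nu\sqrt T$ and gives away at most $T\nu^p$. Optimizing $\nu$ gives $T^\gamma$.

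For Theorem 3, the adversary reveals the optimal arm one digit at a time. Its noise grows with the distance from the current approximation, so exploring far away is no more informative than exploring nearby. Each digit costs $\Omega(d^2/W)$. The proofs are in Appendix C.

## 7 Discussion and open problems

In the model of [1], the $\sqrt T$ lower bound is due entirely to hypotheses of vanishing width. The fast rate for other hypotheses is measured against a lower benchmark. It does not mean that a learner earns more by discarding constraints that it knows to hold.

Our upper and lower bounds have four logarithms and one, respectively. We do not know the correct power. The learner also needs a lower bound on the width, and the workaround in Remark 2 is only asymptotic. It would be interesting to find the best trade-off when the width is unknown. Finally, we do not know whether Theorem 1 extends to strongly convex outcome sets other than ellipsoids without a dependence on $d_D$.

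## References

[1] V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

[2] V. Kosoy. Imprecise multi-armed bandits: Representing irreducible uncertainty as a zero-sum game. *JMLR* 26(184), 2025.

[3] A. Appel and V. Kosoy. Regret bounds for robust online decision making. *COLT*, 2025.

[4] V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[5] R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.

[6] T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. *NeurIPS*, 2024.

[7] Z. Zhang, J. Yang, X. Ji and S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021.

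[8] J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024.

[9] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[10] D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

[11] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

[12] A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

[13] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization* 26(1), 2016.

## A Regret analysis of the warmup learner

Both upper bounds use the following standard inequality. Here $\mathbb E_t$ denotes expectation conditional on everything before round $t$.

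**Lemma 7.** *Let $(Z_t)$ be adapted, with $|Z_t|\le\frac12$. With probability at least $1-e^{-\ell}$, for all $n$,*
$$\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\le\sum_{t\le n}Z_t^2+\ell .$$

*Proof.* Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, we have $\mathbb E_te^{Z_t-Z_t^2}\le e^{\mathbb E_tZ_t}$. So $\exp\sum_{t\le n}(Z_t-\mathbb E_tZ_t-Z_t^2)$ is a supermartingale. Apply Ville's inequality. ∎

Set $R:=4/S$. We first show that some true claim is good enough.

**Lemma 8.** *There is a vector $z^\star$ with $\|z^\star\|\le R$, $\|b+z_D^\star\|\ge W/2$ and $V(z^\star)\ge V^\star$, such that $z^{\star T}w(x,y)=0$ whenever $y\in K(x)$.*

*Proof.* Let $y\in D$, and let $y'$ be its projection onto $f(x^\star)+N$. As in [1], transversality gives $\operatorname{dist}(y,K(x^\star))\le(1+1/S)\|y-y'\|$. Hence
$$\min_{y\in D}\ \max_{\zeta\in N^\perp,\ \|\zeta\|\le1+1/S}\big[r(x^\star,y)+\zeta^T(y-f(x^\star))\big]\ge V^\star .$$
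By the minimax theorem, a single $\zeta$ works for all $y$. Define $z^\star$ by $z^{\star T}w(x,y)=\zeta^T(y-f(x))$. Then $V(z^\star)\ge V^\star$ and $\|z^\star\|\le\sqrt3\|\zeta\|\le R$. Finally, if $y,y''\in K(x^\star)$ witness the width, then
$$W\le b^T(y-y'')=(b+\zeta)^T(y-y'')\le2\|b+\zeta\|.\qquad∎$$

*Proof of the upper bound in Theorem 4.* Set
$$J:=\big\lceil q\log_{3/2}(1+3R^2T^2)\big\rceil,\qquad\ell:=\log(2T^2),\qquad B:=\frac{3R^2J\ell\,T^\gamma}{\mu W}.$$
Summing (2) over a completed block gives
$$z^T\bar w\ge B+\frac{\mu W}2\sum_t\|y_t-u\|^p.\tag{7}$$

We first count the blocks. Put $c:=\bar w/(z^T\bar w)$. Since $z^Tc=1$ and $z^T\Lambda z\le2$, Cauchy–Schwarz gives $c^T\Lambda^{-1}c\ge\frac12$. So the update multiplies $\det\Lambda$ by at least $3/2$. By (7), $\|c\|$ is at most $\sqrt3$ times the block length, so $R^2\Lambda\preceq(1+3R^2T^2)I$ throughout. Hence at most $J$ blocks are completed.

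Next, we show that $z^\star$ survives. Put
$$\varepsilon:=J^{-1/2},\qquad\nu:=T^{-1/(2p-2)},\qquad\theta:=\frac{\varepsilon\mu W\nu^{p-2}}{2R^2},$$
so that $T\nu^p=\nu^{2-p}=T^\gamma$. In each block, apply Lemma 7 to $Z_t=\pm\theta z_D^{\star T}(y_t-u)$. We have $|Z_t|\le2\theta R\le\frac12$ and $Z_t-\mathbb E_tZ_t=\pm\theta z^{\star T}w(x,y_t)$. With probability at least $1-1/T$, every completed block therefore satisfies
$$|z^{\star T}\bar w|\le\theta R^2\sum_t\|y_t-u\|^2+\frac\ell\theta\le\varepsilon\frac{\mu W}2\sum_t\|y_t-u\|^p+\varepsilon T^\gamma+\frac\ell\theta\le\varepsilon\,z^T\bar w .$$
The second inequality uses $x^2\le\nu^2+\nu^{2-p}x^p$ for $x\ge0$. The third uses (7), $\ell/\theta=\frac23\varepsilon B$, and $T^\gamma\le B/3$.

On this event, $z^{\star T}\Lambda z^\star\le1+J\varepsilon^2=2$ throughout. So every block has $V(z)\ge V^\star$ and regret at most $B+2$. It follows that $R_T\le(J+1)(B+2)+2$. ∎

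## B Regret analysis of the $d^2/W$ learner

We may assume that $W\ge1/T$, since $R_T\le2T$. Fix a run. The barrier requires a comparator of full rank, so we replace a single point by a small simplex.

**Lemma 9.** *For every $x^\circ\in X$ and $\rho^\circ\in[\rho_0,2\rho_0]$, there are points $\omega_1,\dots,\omega_m\in\Omega$ whose uniform distribution has moment matrix at least $\sigma I$, and each of which satisfies $v_\rho(x)\ge v_{\rho^\circ}(x^\circ)-1/T$.*

*Proof.* Let $\lambda_0$ and $\lambda_0+h$ be grid values enclosing $\rho^\circ/\rho_0$, and let $x_0:=(1-h)x^\circ$. Take $(x_0,\lambda_0)$, $(x_0,\lambda_0+h)$, and the $d$ points obtained from $(x_0,\lambda_0)$ by adding $h$ to one coordinate of $x_0$. By (3), $v_{\lambda\rho_0}(x)$ is $\kappa$-Lipschitz in each of $x$ and $\lambda$. So each point loses at most $3h\kappa\le1/T$.

Now suppose that $c=(c_0,c_X,c_\lambda)$ satisfies $|c^T\psi(\omega_i)|\le1$ for all $i$. Taking differences gives $\|c_X\|\le2\sqrt d/h$ and $|c_\lambda|\le8/h$. Also $|c_0|\le1+\|c_X\|+|c_\lambda|$. Hence $\|c\|\le(17+4\sqrt d)/h\le7m/h$. By homogeneity, every $c$ satisfies $\frac1m\sum_i(c^T\psi(\omega_i))^2\ge\sigma\|c\|^2$. ∎

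Define the potential
$$\Phi(\omega):=A[\omega]-\log\det A+\eta n(F(\omega)-\tau).$$
Within a round, write $r$ for the reward received, $\bar F:=\mathbb E_\pi F$, and $\Phi^+,F^+$ for the updated functions. In an active round, write $\Delta:=\rho_0\|e\|^2$. The next lemma shows that the payment in (5) covers every second-order term.

**Lemma 10.** *The matrix $A$ remains positive definite. Let $\omega\in E_1$. In an idle round,*
$$\Phi^+(\omega)\le\Phi(\omega)+\eta(r-\tau)+1/T.$$
*In an active round, $\Delta\le16U$, $(k^T\psi(\omega))^2\le16\beta^2$, and*
$$\Phi^+(\omega)\le\Phi(\omega)+\eta(r-\tau)+\eta(\bar F-F(\omega'))-\eta\Delta/4+1/T .$$

*Proof.* Let $\Gamma:=\operatorname{tr}(AH)-m-\log\det(AH)$. This is the sum of $t-1-\log t$ over the eigenvalues $t$ of $AH$, so $\Gamma\ge0$. Since $\mathbb E_\pi G=m-\operatorname{tr}(AH)+\eta(\bar F-\tau)$, condition (6) reads
$$H^{-1}[\omega]+\log\det H\le A[\omega]-\log\det A+\eta(\bar F-F(\omega))-\Gamma+1/T.\tag{8}$$

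In an idle round, $AH$ has an eigenvalue below $\frac12$, so $\Gamma\ge\log2-\frac12>\frac16$. Also $\bar F-F(\omega)\le3B/n\le3U$ and $\tau-r\le2$. Since $\eta(3U+2)\le\frac16$, the claim follows from (8).

Now consider an active round. At every point of $E_2$ we have $F\le1+2U$, and so
$$\|b+\rho u\|^2=\|b\|^2+\rho^2+2\rho(F-a^Tx)\le\rho_0(\kappa+4+8U)\le9\rho_0U.\tag{9}$$
With $\rho':=\lambda'\rho_0$, this gives $\rho'\|e\|\le1+\rho'+3\sqrt{\rho_0U}\le4\sqrt{\rho_0U}$. Thus $\Delta\le16U$.

The vector $g$ was chosen so that, at every point,
$$\lambda\,g^T\psi=(b+\rho u)^Te.\tag{10}$$
By (9) and (10), $g^THg=\mathbb E_\pi[\lambda(g^T\psi)^2]\le9U\Delta$. Since $H^{-1}\preceq2A$, we also have $k^THk=\lambda'H^{-1}[\omega']\le8\beta$. By Cauchy–Schwarz, $(k^T\psi(\omega))^2\le8\beta\,H^{-1}[\omega]\le16\beta^2$.

Put $\tilde Y:=H^{1/2}YH^{1/2}$. Its Frobenius norm satisfies
$$\eta^2\|\tilde Y\|_{\mathrm F}^2\le72\eta^2\beta U\Delta\le\eta\Delta/8\le1/8 .$$
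In particular, the new $A$ is positive definite. By (10) and (5),
$$\operatorname{tr}\tilde Y=g^THk=(b+\rho'u(\omega'))^Te\le r-F(\omega')-\Delta/2 .$$
Using $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$, we obtain
$$-\log\det(H^{-1}-\eta Y)\le\log\det H+\eta(r-F(\omega'))-3\eta\Delta/8.\tag{11}$$

Finally, expanding the quadratic $L_\rho$ and using (10),
$$(n+1)\big(F^+(\omega)-F(\omega)\big)=Y[\omega]+\frac{\rho\,(k^T\psi(\omega))^2\|e\|^2}{2(n+1)}\le Y[\omega]+\frac\Delta8 .$$
In $\Phi^+(\omega)$, the term $\eta Y[\omega]$ from this bound cancels the term $-\eta Y[\omega]$ from the new $A$. With (11), this gives
$$\Phi^+(\omega)\le H^{-1}[\omega]+\log\det H+\eta(n+1)(F(\omega)-\tau)+\eta(r-F(\omega'))-\eta\Delta/4 .$$
Now apply (8). ∎

*Proof of Lemma 6.* Initially $A[\omega]\le5$ and $|F(\omega)-\tau|\le\kappa\le U$ at every point, so $E_1=\Omega$. By Lemmas 5 and 9, the first round is played.

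For the second claim, take $\omega_1,\dots,\omega_m$ from Lemma 9, applied to $(x^\star,\rho^\star)$. We need two kinds of concentration event.

First, apply Lemma 7 to $\eta(\tau-F(\omega'))$ in the active rounds. This variable is at most $2\beta/n$ in absolute value, and $\sum_{n\ge n_0}4\beta^2/n^2\le1$. So with probability at least $1-e^{-\ell}$, at all times,
$$\sum\eta(\bar F-F(\omega'))\le\ell+1.\tag{12}$$

Second, fix one of the points $\omega_i=(x,\lambda)$, and let $z$ be its vector from (4). Put
$$Q:=n\,z^T(u(\omega_i)-f(x)),\qquad\xi:=(k^T\psi(\omega_i))\,z^Te .$$
Initially $Q\ge-n_0\kappa$. An active round adds $z^T(u(\omega_i)-f(x))+\xi$ to $Q$.

Since $z\perp N$, the mean of $z^Te$ given $\omega'$ is $z^T(f(x')-u(\omega'))$, whatever the adversary does. This is a linear function $c^T\psi(\omega')$ of the features. By the definition of $H$,
$$\mathbb E_t\xi=\psi(\omega_i)^TH^{-1}Hc=z^T(f(x)-u(\omega_i)).$$
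So the increment of $Q$ is $\xi-\mathbb E_t\xi$.

When $\omega_i\in E_1$, Lemma 10 gives $\xi^2\le16\beta^2\kappa\Delta\le(64\beta^2\kappa)^2$. Apply Lemma 7 to $-\xi/(128\beta^2\kappa)$ in the active rounds with $\omega_i\in E_1$. Let $\Sigma$ be the sum of $\Delta$ over the run so far. With probability at least $1-e^{-\ell}$, as long as $\omega_i$ belonged to $E_1$ at the start of every round played,
$$Q\ge-n_0\kappa-128\beta^2\kappa\ell-\Sigma/8.\tag{13}$$

These $m+1$ events hold together with probability at least $1-(m+1)e^{-\ell}\ge1-T^{-2}$. Assume that they do.

We argue by induction over the $t\le T$ with $t(\tau-V^\star)\le B/8$. Suppose that $t$ rounds have been played, and that all the $\omega_i$ belonged to $E_1$ at the start of each. Let $\mathcal D$ be the current deficit. Since $n\le n_0+t$, equations (4) and (13) and Lemma 9 give
$$n(F(\omega_i)-\tau)\ge Q-n\Big(\tau-V^\star+\frac1T\Big)\ge-n_0\kappa-128\beta^2\kappa\ell-4n_0-\frac B8-\frac\Sigma8 .$$
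Here $n_0\kappa+4n_0\le B/16$ and $128\beta^2\kappa\ell=0.008B$. Therefore
$$\eta n(F(\omega_i)-\tau)\ge-\beta/4-\eta\Sigma/8.\tag{14}$$

Let $\alpha:=\max_iA[\omega_i]$. By Lemma 9, $\sigma\operatorname{tr}A\le\alpha$. The AM–GM inequality and $\log x\le x$ give
$$\log\det A\le m\log\frac{\alpha}{\sigma m}\le\frac\alpha2+m\ell .$$
The initial potential is at most $5+2\eta n_0\le5+\beta/16$. Summing Lemma 10 over the rounds and using (12), we get, for every $i$,
$$A[\omega_i]+\eta n(F(\omega_i)-\tau)+\frac{\eta\Sigma}4+\eta\mathcal D\le\frac\alpha2+m\ell+\ell+7+\frac\beta{16}\le\frac\alpha2+\frac\beta4.\tag{15}$$
Take an $i$ attaining $\alpha$ and substitute (14). This yields
$$\frac\alpha2+\frac{\eta\Sigma}8+\eta\mathcal D\le\frac\beta2 .$$

Thus $\mathcal D\le B/2$, so the deficit does not cause a failure. If $\mathcal D\le0$, the run succeeds. Otherwise $\alpha\le\beta$ and $\eta\Sigma/8\le\beta/2$. Then (14) and (15) give $\eta n|F(\omega_i)-\tau|\le3\beta/4$. So all the $\omega_i$ remain in $E_1$, and the next design is found.

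This completes the induction. The run can fail after $t$ rounds only if $t(\tau-V^\star)>B/8$. ∎

*Proof of the regret bound in Theorem 1.* Fix a scale whose interval contains $\rho^\star$. There are at most $T$ runs. By Lemma 6, with probability at least $1-1/T$ the target of this scale never falls below $V^\star$. On this event every run has $\tau\ge V^\star$, so successful runs have regret at most zero.

A failed run of length $t$ has deficit at most $B+2\le2B$, and hence regret at most $2B-t(\tau-V^\star)$. If its regret is positive, its target drops by
$$\frac B{8t}\ge\max\Big\{\frac{\tau-V^\star}{16},\ \frac1T\Big\}.$$
Initially $\tau-V^\star\le2$. Targets never rise, and a scale is not used again once its target is below $V^\star$. So each scale has $O(\log2T)$ failed runs with positive regret. A run cut short by the horizon costs at most $B$.

Since $B=O(d^2\kappa\log^3(2dT))$ and the values of $\kappa$ sum to $O(1/W)$, the total is $O(d^2W^{-1}\log^4(2dT))$. The complementary event adds at most $2$ to the expectation. ∎

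### B.1 Computational tractability and finite precision

We use the following form of [13, Theorem 1.3].

**Theorem 11 (Bienstock).** *Consider maximizing a rational quadratic subject to a fixed number of rational quadratic inequalities, one of which is strictly convex. In time polynomial in the input length and $\log(1/\varepsilon)$, one can either prove infeasibility or find a point that violates each constraint by at most $\varepsilon$ and whose value is exceeded by no feasible point by more than $\varepsilon$.*

*Proof of Lemma 5 and of the running time in Theorem 1.* Put $\varepsilon:=1/(3T)$ and $\delta:=\varepsilon\sigma^2/(1000\beta^2)$. Our routine will return only designs with $H\succeq\frac\sigma{14\beta}I$. Together with the bounds on $\Delta$ and $\tilde Y$ in the proof of Lemma 10, this keeps the entries of $A$ and $M$ polynomially bounded.

Let $\varphi(\omega):=\eta(F(\omega)-\tau)-A[\omega]$, so that $|\varphi|\le3\beta$ on $E_2$. For a distribution $\pi$ with moment matrix $H$, define
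$$\Psi(\pi):=\mathbb E_\pi\varphi+\log\det(H+\delta I),\qquad G_\delta(\omega):=\varphi(\omega)+(H+\delta I)^{-1}[\omega].$$
We maximize $\Psi$ by the Frank–Wolfe method. Its gradient is $G_\delta$.

For each of the polynomially many values of $\lambda$, maximizing $G_\delta$ over $E_1$ is a quadratic program in $x$ with four constraints, one of which is $\|x\|^2\le1$. Apply Theorem 11, and round the answer to a fixed dyadic grid inside $X$. All the functions involved have polynomial Lipschitz constants, and $E_2$ relaxes the constraints of $E_1$ by margins $\beta$ and $B$. So an inverse-polynomial tolerance and grid spacing suffice. We either learn that $E_1$ is empty and give up, or obtain a grid point $\hat\omega\in E_2$ with $G_\delta(\hat\omega)\ge\sup_{E_1}G_\delta-\varepsilon$.

Start from a point mass obtained in the same way with objective zero. While $G_\delta(\hat\omega)>\mathbb E_\pi G_\delta+\varepsilon$, move a fraction $\theta$ of the mass to $\hat\omega$ and recompute $\hat\omega$. Here $\theta$ is the largest power of two not exceeding $\varepsilon\delta^2/100$.

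Moment matrices have trace at most $5$, so the second derivative of $\Psi$ along a step is at most $100/\delta^2$ in absolute value. Each step therefore gains at least $\theta\varepsilon/2$. The range of $\Psi$ has length at most $6\beta+m\log(6/\delta)$, so the loop stops after polynomially many steps. At that time
$$G_\delta(\omega)\le\mathbb E_\pi G_\delta+2\varepsilon\qquad(\omega\in E_1).\tag{16}$$
Return $\pi$ if $H\succeq\frac\sigma{14\beta}I$, and give up otherwise.

If $\pi$ is returned, then $0\le G-G_\delta\le5\delta(14\beta/\sigma)^2\le\varepsilon$ at every point, so (16) implies (6). Conversely, suppose that $E_1$ supports a distribution with moment matrix at least $\sigma I$. Averaging (16) over it gives
$$\sigma\operatorname{tr}(H+\delta I)^{-1}\le m+6\beta+2\varepsilon\le7\beta .$$
Hence $H\succeq(\frac\sigma{7\beta}-\delta)I\succeq\frac\sigma{14\beta}I$, and $\pi$ is returned.

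It remains to bound bit lengths. The support of $\pi$ lies on a fixed grid, and its weights are dyadic and of polynomial length, so it can be sampled exactly. The lengths of $H$ and $k$ are bounded by a polynomial that does not depend on the history. The update of $M$ is affine in $M$, with coefficients of polynomial length, so the length of $M$ grows only additively. The matrix $A$ is recomputed from $H$, $M$, $\omega'$ and $y$ in each round. Thus all stored numbers have polynomial length. ∎

## C Proofs of the lower bounds

We use two facts. First, signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(\mu-\mu')^2$, by comparison with the $\chi^2$ divergence.

Second, let $D$ be the unit $\ell_p$ disc with $2\le p\le\infty$. A constraint fixing $y_1$ to a value in $[-\frac12,\frac12]$ is $\frac12$-transversal. To see this, let $y\notin D$ lie on the line, let $y'$ be the nearer endpoint of the chord, and let $n$ be an outer unit normal at $y'$. The Euclidean disc of radius $\frac12$ around $o:=(y_1,0)$ lies in $D$, so $n^T(y'-o)\ge\frac12\ge\frac12\|y'-o\|$. Since $y-y'$ is a positive multiple of $y'-o$, we get $\operatorname{dist}(y,D)\ge n^T(y-y')\ge\frac12\|y-y'\|$.

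### C.1 Euclidean outcomes

*Proof of Theorem 3.* Take $r(x,y):=y_1/2+Wy_2$ and $\varepsilon:=2W$. For a unit vector $\theta$, the hypothesis is $y_1=\varepsilon\theta^Tx$. Its width is $2W\sqrt{1-\varepsilon^2}\ge W$.

Put $\chi(\xi):=\xi/2-W\sqrt{1-\xi^2}$. On $[-\frac12,\frac12]$ we have $\chi'\ge\frac14$ and $0\le\chi''\le2W$. Moreover, $v(x)=\chi(\varepsilon\theta^Tx)$ and $V^\star=\chi(\varepsilon)$.

*The prior.* Number the arm coordinates $0,\dots,d'$, where $d':=d-1$. Put
$$n:=\Big(\frac{d'}{320W}\Big)^2\ge1,\qquad k_{\max}:=\lfloor\log_{16}(T/n)\rfloor,\qquad s_k:=4^{-k}.$$
Draw independent uniform signs $\sigma_{k,i}$, and set
$$\theta_i:=\frac1{\sqrt{d'}}\sum_{k=1}^{k_{\max}}s_k\sigma_{k,i}\quad(1\le i\le d'),\qquad\theta_0:=\Big(1-\sum_{i\ge1}\theta_i^2\Big)^{1/2}.$$
Let $c_k$ be the unit vector defined in the same way using only the levels below $k$. Its last $d'$ coordinates are within distance $\frac43s_k$ of those of $\theta$. On the ball of radius $\frac13$, the zeroth coordinate is a $1/\sqrt8$-Lipschitz function of the others. Hence $\|\theta-c_k\|^2\le2s_k^2$.

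*The adversary.* Phase $k$ consists of the rounds in $(t_{k-1},t_k]$, where $t_0:=0$ and $t_k:=\lfloor16^kn\rfloor$. Put $\delta_k(x):=(\|x-c_k\|^2+s_k^2)^{1/2}$. In phase $k$, the adversary answers $x$ with $(\xi,-\sqrt{1-\xi^2})$, where
$$\xi=\varepsilon c_k^Tx\pm\delta_k(x)/10,$$
and the sign has mean $10\varepsilon(\theta-c_k)^Tx/\delta_k(x)$. Then $\mathbb E\xi=\varepsilon\theta^Tx$ and $|\xi|\le\frac12$. The mean of the sign lies in $[-\frac12,\frac12]$, because
$$|(\theta-c_k)^Tx|=\big|(\theta-c_k)^T(x-c_k)-\tfrac12\|\theta-c_k\|^2\big|\le\sqrt3\,s_k\delta_k(x).$$
After the last phase, the adversary returns a worst feasible outcome, so those rounds have nonnegative regret.

In phase $k$, the expected reward is at most $\chi(\varepsilon\theta^Tx)+W\delta_k(x)^2/100$. Since $1-\theta^Tx\ge\frac12\|x-\theta\|^2$, the expected regret of playing $x$ is at least
$$\frac W4\|x-\theta\|^2-\frac W{100}\big(2\|x-\theta\|^2+5s_k^2\big).\tag{17}$$

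*The information.* Fix $\theta$ and $k$. Let $\theta^i$ result from flipping $\sigma_{k,i}$, and put $u:=\theta-\theta^i$. Only coordinates $i$ and $0$ of $u$ can be nonzero. They satisfy $u_i^2=4s_k^2/d'$ and
$$|u_0|=|u_i|\,\frac{|\theta_i+\theta^i_i|}{\theta_0+\theta^i_0}\le\frac{|u_i|}{\sqrt{d'}} .$$
Also $u^T\theta=\|u\|^2/2\le u_i^2$. Therefore
$$(u^Tx)^2\le3u_i^2\Big[(x_i-\theta_i)^2+\frac{(x_0-\theta_0)^2}{d'}+u_i^2\Big].$$
Summing over $i$ gives, for every $j\le k$,
$$\sum_i\big((\theta-\theta^i)^Tx\big)^2\le\frac{12s_k^2}{d'}\big(\|x-\theta\|^2+4s_k^2\big)\le\frac{96s_k^2}{d'}\,\delta_j(x)^2 .$$

In phase $j\le k$, the centre $c_j$ is the same under $\theta$ and $\theta^i$, so the two possible outcomes are the same. Thus the KL divergences of one round, summed over $i$, are at most
$$\frac43\cdot100\varepsilon^2\cdot\frac{96s_k^2}{d'}=\frac{51200\,W^2s_k^2}{d'} .$$
By the chain rule, the divergence between the histories up to $t_k$, averaged over $i$, is at most $\frac12$. By Pinsker's inequality, their total variation distances $\mathrm{TV}_i$ also average to at most $\frac12$.

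*The regret.* For every arm $x$, we have $(x_i-\theta_i)^2+(x_i-\theta^i_i)^2\ge2s_k^2/d'$. Pairing $\theta$ with $\theta^i$, as in Assouad's lemma, shows that in each round $t$ of phase $k$,
$$\mathbb E\|x_t-\theta\|^2\ge\frac{s_k^2}{d'}\sum_i(1-\mathbb E\,\mathrm{TV}_i)\ge\frac{s_k^2}2 .$$
By (17), this round costs at least $Ws_k^2/16$. The phase has at least $16^kn/2$ rounds, so it costs at least $Wn/32$. The regret averaged over the prior is therefore at least $k_{\max}Wn/32$. Since $k_{\max}\ge3+\log_{16}(TW^2/d^2)$, the theorem follows. ∎

### C.2 Flatter outcome sets

*Proof of the lower bounds in Theorem 4.* We work with $X=[-1,1]$, the unit $\ell_p$ disc, and $r(x,y)=y_1+y_2$. Halving the outcomes and dividing the rewards by four gives the normalization of Section 2, and changes only constants.

The disc is $(\mu,p)$-curved for some $\mu$ depending on $p$. Indeed, Clarkson's inequality gives $\|\frac{y+u}2\|_p\le1-\frac1p\|\frac{y-u}2\|_p^p$. If $u$ minimizes $\zeta^Ty$, it follows that $\zeta^T(y-u)\ge\frac2p\|\zeta\|_{p'}\|\frac{y-u}2\|_p^p$, where $p'$ is the conjugate exponent.

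Fix $\nu\in(0,1]$ and put $\varepsilon:=\nu/(4\sqrt T)$. The two hypotheses are $y_1=\theta x$ with $\theta=\pm\varepsilon$. Both have width at least one and $V^\star\ge\varepsilon-1$. The adversary returns
$$y=\big(\pm\nu,\ -(1-\nu^p)^{1/p}\big),$$
where the sign has mean $\theta x/\nu$. Since $y_2\le-1+\nu^p$, playing $x$ costs at least $\varepsilon-\theta x-\nu^p$.

The two laws of the history have KL divergence at most $\frac13$, and hence total variation distance at most $\frac12$. Averaging over the two hypotheses, the regret is at least
$$\frac{T\varepsilon}2-T\nu^p=\frac{\nu\sqrt T}8-T\nu^p .$$
Taking $\nu^{p-1}=1/(16\sqrt T)$ makes this at least $T^\gamma/256$.

For the square, take $\nu=1$ and $y_2=-1$. The noise now gives away no reward, and the regret is at least $\sqrt T/8$. ∎
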